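# Independence is an optimal Markovian coupling in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling from the past, and the related estimators of $Q$-values and policy gradients, run simulations of a Markov chain until they coalesce. Independent simulations of an $n$-state chain take $O(nT_{\rm mix})$ expected steps. We prove that no step-by-step sharing of randomness improves this bound. For every $T$ between $\mathrm{polylog}(n)$ and $\sqrt n$, we construct a chain that mixes in $T$ steps and on which every Markovian coupling needs $\Omega(nT)$ steps. The bound extends to couplings that look of order $T/\log^6 n$ steps ahead, although looking $T$ steps ahead always gives coalescence in $O(T)$ steps. We also construct lazy reversible walks on bounded-degree expanders for which every Markovian coupling needs $\Omega(n^{1-\epsilon})$ steps.

## 1 INTRODUCTION

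In average-reward Reinforcement Learning (RL), a policy is judged by the steady state of the Markov chain that it induces. A simulation of fixed length only approximates that steady state, with an error that depends on the mixing time $T_{\rm mix}$. Coupling removes the error without requiring a bound on $T_{\rm mix}$: several copies of the chain are simulated together, and their coalescence shows that the initial state has been forgotten. This principle underlies Coupling From the Past (CFTP; Propp and Wilson, 1996, 1998) and unbiased Markov chain Monte Carlo (Glynn and Rhee, 2014; Jacob et al., 2020).

Zahavy, Cohen, Kaplan and Mansour (2020) applied it to apprenticeship learning and policy gradient. They showed that two independent simulations of an $n$-state chain coalesce within $2nT_{\rm mix}$ steps in expectation, and that this is tight for independent simulations. The factor $n$ is the main cost of their algorithms.

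Simulations need not be independent, however. They can share a random seed (Ng and Jordan, 2000), and a designer who knows the chain can correlate each pair of transitions in the most favorable way. Such couplings are called *Markovian*. On the hard instance of Zahavy et al., a shared seed removes the factor $n$ entirely. **Can the factor $n$ always be reduced by a better coupling?**

If whole trajectories may be matched in advance, a coupling as fast as mixing always exists (Griffeath, 1975). Markovian couplings are weaker. Burdzy and Kendall (2000) showed that they can miss the spectral gap, and Bou-Rabee et al. (2026) proved a related result for kinetic Langevin dynamics. Kumar and Ramesh (2001) found graphs on which the Jerrum–Sinclair chain mixes in polynomial time, while every Markovian coupling takes time exponential in the size of the graph. Non-standard filtrations are a qualitative analogue (see Émery and Schachermayer, 2001). Limitations of this kind motivate couplings that look into the future (Hayes and Vigoda, 2003). To our knowledge, no lower bound close to $nT_{\rm mix}$ was known for all Markovian couplings.

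We determine the worst case up to a constant factor. Consider chains with at most $n$ states and mixing time at most $T\le\sqrt n$, and couplings with *lookahead* $\lambda$, where $\lambda=1$ means Markovian. The expected coalescence time of the best coupling on the worst chain is as follows.

| Lookahead | Coalescence time | Reference |
|---|---|---|
| $1\le\lambda\le T/(C\log^6 n)$ | $\Theta(nT)$ | Theorems 1 and 7 |
| $\lambda=T/m$ | $O(m^3\,n^{1-1/(m+1)}\,T)$ | Theorem 8 |
| $\lambda=T$ | $O(T)$ | Theorem 8 |

The first row is our main result, and is proved in Section 2. It says that full knowledge of the chain and unlimited computation gain only a constant over independent simulation. The second row shows that a logarithmic gap between $\lambda$ and $T$ is necessary for this conclusion. In Section 3 we prove a nearly linear lower bound for reversible walks on expanders. Section 4 gives the consequences for CFTP, policy gradient and path coupling.

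### 1.1 PRELIMINARIES

Let $P$ be an ergodic Markov chain with stationary distribution $\mu$. Its **mixing time** $T_{\rm mix}$ is the least $t$ such that $\mathrm{TV}[P^t(x,\cdot),\mu]\le 1/8$ for all $x$. Let $\bar d(t)=\max_{x,y}\mathrm{TV}[P^t(x,\cdot),P^t(y,\cdot)]$. This function is submultiplicative, bounds the distance to $\mu$, and satisfies $\bar d(T_{\rm mix})\le1/4$ (Levin and Peres, 2017, Chapter 4). Logarithms are in base 2.

A **coupling** from $(x,y)$ is a joint law of two trajectories $X,Y$ of $P$ with $X_0=x$ and $Y_0=y$. We call $X$ and $Y$ the *walkers*. The **coalescence time** is $T_c=\min\{t:X_t=Y_t\}$. The coupling has **lookahead** $\lambda\ge1$ if, for all $t$ and $s$,
$$\Pr[X_{t+1}=s\mid X_0,\dots,X_t,\ Y_0,\dots,Y_{t+1-\lambda}]=P(X_t,s),\tag{1}$$
and the same holds with $X$ and $Y$ exchanged.

We call a coupling with lookahead 1 **Markovian**; the terms co-adapted and causal are also used. It may depend on the entire past of both walkers. Lookahead $\lambda$ includes every *block coupling*, which at times $0,\lambda,2\lambda,\dots$ chooses an arbitrary coupling of the next $\lambda$ steps of the two walkers.

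**Theorem 1** (Zahavy et al., 2020, Theorem 4). *For an ergodic chain with $n$ states, the independent coupling satisfies $\mathbb E[T_c]\le 2nT_{\rm mix}$ from every pair of states.*

### 1.2 EXAMPLE

Consider a register of $k$ bits that, in each step, discards its oldest bit and appends a fair one. There are $n=2^k$ states, and independent walkers typically need order $n$ steps to meet. Walkers that append the same bits meet in $k$ steps.

A coupling can help even without such structure. Place two lazy walkers on a $d$-regular graph, at distance $2r$. Each moves toward the other along a fixed shortest path with probability $1/(2d)$, and a coupling can make these moves happen together. The probability of meeting in this way rises from $(2d)^{-2r}$ to $(2d)^{-r}$.

Both gains require the walkers to make random choices *at the same time*. We will modify the register so that its contents determine when its randomness is drawn. Walkers with different contents will then almost never draw together.

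## 2 COALESCENCE UNDER AN ARBITRARY COUPLING

### 2.1 THE CHAIN

Fix integers $k\ge2$ and $\lambda\ge1$. Let $q$ be a prime with $100k^2\le q\le200k^2$, and set $b=\lceil\log k\rceil$ and $B=4\lambda q^2$. Let $D$ be a power of two such that
$$4k^2B\le D\le 2^k.\tag{2}$$
The chain runs in *rounds*. Each round consists of $k$ *coins*, lasting $B$ steps each, followed by a deterministic wait.

**Keys.** Every coin has a key $\kappa=(j,u)$. The *stage* $j\in\{0,\dots,k-1\}$ is its position in the round. The string $u$ lists the outcomes of the previous $k+\min(j,b)$ coins. There are at most $2k^22^k\le q^{k-1}$ keys, so we can assign them distinct polynomials over $\mathbb F_q$ of the form
$$f_\kappa(a)=a^{k+1}+c_{k-1}a^{k-1}+\dots+c_1a .$$
The coefficient of $a^k$ and the constant term are zero. Identifying $\mathbb F_q$ with $\{0,\dots,q-1\}$, the *slots* of $\kappa$ are the $q$ integers
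$$2\lambda\,\bigl(2qa+f_\kappa(a)\bigr),\qquad a=0,\dots,q-1 .$$
They lie in $[0,B-2\lambda)$. We borrow this use of polynomials from optical orthogonal codes (Chung et al., 1989; Moreno et al., 1995).

**Coins.** During a coin, the state consists of the key, a clock that runs from $0$ to $B-1$, and a flag that starts at $0$. If the clock is at the $i$-th slot and the flag is $0$, the coin *fires* with probability $1/(2q-i+1)$, which sets the flag to $1$. All other transitions are deterministic.

The *outcome* of the coin is the final value of its flag. The coin fires at each slot with probability exactly $1/(2q)$, so the outcomes are independent fair bits. A coin that starts at time $s$ *ends* at time $s+B$.

**Waits.** At the end of its $k$ coins, a round retains only their outcomes $w\in\{0,1\}^k$. Let $\mathrm{val}(w)\in\{0,\dots,D-1\}$ be the number written by the first $\log D$ bits of $w$. The chain counts down $D+\mathrm{val}(w)$ steps, and then starts a new round with key $(0,w)$. Every round therefore lasts between $D$ and $3D$ steps.

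We keep only the states that can occur in this process.

**Lemma 2.** *The chain is ergodic, has at most $3\cdot2^kD$ states, and has $T_{\rm mix}\le3200D$.*

*Proof.* There are at most $2k^22^k\cdot 2B\le2^kD$ coin states and at most $2^k\cdot2D$ waiting states. Every sequence of outcomes is possible, so the chain is irreducible.

To bound $\bar d$ we may use an unrestricted coupling. From any two states, the next rounds start within $3D$ steps. Write the difference of these starting times as a sum of six integers, each at most $D/2$ in absolute value. Two uniform elements of $\{0,\dots,D-1\}$ can be coupled to differ by such an integer with probability at least $1/2$.

Couple the outcomes of six rounds in this way. With probability at least $1/64$, the seventh rounds start together. In that case give them equal outcomes. The walkers then agree at the start of the eighth round, and we keep them together afterwards. Hence $\bar d(24D)\le63/64$. This gives aperiodicity, and $(63/64)^{133}\le1/8$ gives the mixing bound. ∎

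### 2.2 COINS THAT CANNOT BE CORRELATED

Fix a coupling with lookahead $\lambda$. By a *history* up to time $t_0$ we mean the trajectories of both walkers up to that time. We use (1) only through the next lemma.

**Lemma 3.** *Fix a history up to $t_0$. Specify a set of transitions, each consisting of a walker, a time $t\ge t_0+\lambda$, and that walker's states $s,s'$ at times $t,t+1$. Suppose that their times are distinct, and that transitions of different walkers are at least $\lambda$ apart in time. Then the conditional probability that all of them occur is at most the product of their weights $P(s,s')$.*

*Proof.* Order the transitions by time, and consider one of $X$ at time $t$. The history and the earlier transitions are determined by $X_0,\dots,X_t$ and $Y_0,\dots,Y_{t+1-\lambda}$. By (1), its probability given them is at most its weight. The same holds for $Y$, and the chain rule finishes the proof. ∎

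A slot of $X$ and a slot of $Y$ *clash* if they occur less than $\lambda$ steps apart. The slots of one walker are at least $2\lambda$ apart, so each slot is in at most one clash.

A coin of $X$ and a coin of $Y$ are *twins* if they have the same key and their starting times differ by less than $\lambda$. This difference is the *lag* of the pair. The pair *appears* when its later coin starts, and *ends* $B$ steps afterwards.

**Lemma 4.** *Two coins that are not twins have at most $k$ clashes.*

*Proof.* Let their keys be $\kappa,\kappa'$ and their starting times $s,s'$. Slots $a$ and $a'$ clash when
$$|s-s'+2\lambda(2qg+h)|<\lambda,\qquad\text{where } g=a-a',\quad h=f_\kappa(a)-f_{\kappa'}(a').$$
The difference $s-s'$ determines the integer $2qg+h$. Since $|h|<q$, it determines both $g$ and $h$. Every clash therefore gives a distinct root $a$ of the polynomial
$$f_\kappa(a)-f_{\kappa'}(a-g)-h$$
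over $\mathbb F_q$, whose degree is at most $k$.

If there are more than $k$ clashes, this polynomial is zero. Its coefficient of $a^k$ is $(k+1)g$, so $g=0$. Its constant term then gives $h=0$, and so $\kappa=\kappa'$. It follows that $|s-s'|<\lambda$, and the coins are twins. ∎

The *skeleton* of a state is the state with its flag erased. A skeleton evolves deterministically, except that it records an outcome whenever a coin ends. Given a history up to $t_0$, the **reference process** continues the two skeletons by giving every coin an independent fair outcome. This includes any coin in progress at $t_0$.

Let $W=8D$. In the absence of twins, every coupling is dominated by the reference process for $W$ steps.

**Lemma 5.** *Fix a history up to $t_0$, and let $t_0\le t_1\le t_0+W$. Fix a pair of skeleton paths on $[t_0,t_1]$ in which no two of the coins that end in $(t_0,t_1]$ are twins. The conditional probability of this pair under the coupling is at most $40$ times its reference probability.*

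*Proof.* If $N$ coins end in $(t_0,t_1]$, the reference probability is $2^{-N}$. Call such a coin *fresh* if it starts at time $t_0+\lambda$ or later. At most two coins per walker are not fresh, so there are $N'\ge N-4$ fresh coins.

The skeleton paths determine the keys, starting times and outcomes of the fresh coins. Each walker has at most $10k$ of them, and each coin can clash with at most three coins of the other walker. By Lemma 4, the number $K$ of clashes among fresh coins satisfies
$$K\le30k^2\le0.3q.$$

Suppose that $N_1$ fresh coins have outcome $1$. A *pattern* chooses a firing slot for each of them. It specifies the transitions at all slots of fresh coins, and the product of their weights is $2^{-N'}q^{-N_1}$.

Remove one transition from each clash. If one of the two does not fire, remove such a transition; its weight is at least $q/(q+1)$. If both fire, remove either; its weight is at least $1/(2q)$. Lemma 3 applies to the remaining transitions. Thus the skeleton paths and the pattern occur with probability at most
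$$2^{-N'}q^{-N_1}(1+1/q)^K(2q)^Z,$$
where $Z$ is the number of clashes at which both coins fire.

We now sum over the $q^{N_1}$ patterns, which amounts to averaging $(2q)^Z$ over a uniform pattern. Any $i$ clashes involve $2i$ distinct slots. All of these fire with probability at most $q^{-2i}$, because coins choose their slots independently and each fires at most once. Hence
$$\mathbb E\,(2q)^Z\le\mathbb E\prod_{\text{clashes}}\bigl(1+2q\,\mathbf 1\{\text{both fire}\}\bigr)\le(1+2/q)^K .$$
The total probability is at most $2^{-N'}e^{3K/q}\le16e^{0.9}\,2^{-N}\le40\cdot2^{-N}$. ∎

### 2.3 THE LOWER BOUND

Start the walkers at the beginning of a round, in the states $x_\star$ and $y_\star$ with keys $(0,0^k)$ and $(0,0^{k-1}1)$. We say that a pair of twins *splits* if its two outcomes differ.

**Lemma 6.** *Let $p=3\cdot2^{-k}D^{-2}$. In the reference process started at $t_0$:*

*(a) A pair of twins with a given lag appears at time $t_0+W$ with probability at most $p$.*

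*(b) If $t_0=0$, or a splitting pair ends at $t_0$, then a pair of twins appears during $[t_0,t_0+W]$ with probability at most $100k^22^{-k}$.*

*Proof.* (a) Consider one walker. Let $S_1<S_2<\cdots$ be the starting times of its rounds after $t_0$, and let $(0,w_i)$ be the key at time $S_i$. The strings $w_2,w_3,\dots$ are uniform, and independent of each other and of $S_1$. Moreover,
$$S_{i+1}=S_i+kB+D+\mathrm{val}(w_{i+1}).$$
Let $s>t_0+6D$, so that $S_i=s$ forces $i\ge3$. For each $w$, there is an interval $I$ of $D$ consecutive integers such that
$$\sum_{i\ge3}\Pr[S_i=s,\ w_i=w]=\frac{2^{-k}}{D}\sum_{i\ge3}\Pr[S_{i-2}\in I]\le\frac{2^{-k}}D .$$
The inequality holds because at most one round starts in $I$.

Now let $t>t_0+W-\lambda$. A coin with key $(j,u)$ that starts at $t$ belongs to a round that starts at $t-jB>t_0+6D$. The string $u$ is a suffix of that round's $w$ followed by $j$ new fair bits. So such a coin starts at $t$ with probability at most $2^{-|u|}/D$.

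The two reference walkers are independent. The required probability is therefore at most
$$\sum_{(j,u)}\frac{2^{-2|u|}}{D^2}=\frac{2^{-k}}{D^2}\sum_{j=0}^{k-1}2^{-\min(j,b)}\le\frac{2^{-k}}{D^2}\bigl(2+k2^{-b}\bigr)\le p .$$

(b) Number the coins of each walker $1,2,\dots$, beginning after the split or at time $0$. Coin $i$ of $X$ and coin $i'$ of $Y$ have the same stage only if $i\equiv i'\pmod k$.

If $i=i'\le k$, their keys still contain the differing bit, in the same position. In every other case with equal stages, $\max(i,i')>k$. The last $k$ bits of one key are then uniform and independent of the other walker, so the keys agree with probability at most $2^{-k}$. Only $i,i'\le10k$ are relevant, and a union bound finishes the proof. ∎

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $T$ and $\lambda\ge1$ be integers with*
$$C\lambda\log^6n\le T\le\sqrt n .$$
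*There is an ergodic chain with at most $n$ states and $T_{\rm mix}\le T$, and a pair of initial states, such that every coupling with lookahead $\lambda$ satisfies*
$$\Pr[T_c>c\,nT]\ge1/2 .$$

*Proof.* Let $D$ be the largest power of two with $3200D\le T$. Let $k$ be the largest integer with $3\cdot2^kD\le n$. Then $2^k>n/(6D)\ge D$. Also $4k^2B=O(\lambda\log^6n)$, so (2) holds when $C$ is large. Lemma 2 bounds the size and the mixing time of the resulting chain. Start the walkers at $x_\star,y_\star$.

We first describe how twins occur. The coins of one walker start at least $B\ge2\lambda$ apart, so twins form an order-preserving partial matching between the two sequences of coins. If a pair does not split, the next two coins are again twins, with the same lag. The pairs therefore form consecutive *runs* of constant lag, and a run can stop only with a split.

Call a pair that appears at time $t$ *isolated* if $t\ge W$ and no two coins that end in $(t-W,t]$ are twins. Apply Lemmas 5 and 6(a) with $t_0=t-W$. For each lag, an isolated pair appears at time $t$ with probability at most $40p$.

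Next, let $t_0$ be $0$ or a time at which a splitting pair ends, and condition on the history up to $t_0$. Apply Lemma 5 to the skeleton paths stopped when the next pair appears. These stopped paths describe disjoint events. By Lemma 6(b), the next pair appears by time $t_0+W$ with probability at most
$$\eta=4000k^22^{-k}.$$
By (2) we have $2^k\ge160000\lambda k^6$, and so $\eta\lambda\le1/40$.

Fix a horizon $\tau$. Among the runs that appear by time $\tau$, let $R_1$ count those whose first pair is isolated, and let $R_2$ count the others. There are fewer than $2\lambda$ lags, so
$$\mathbb E R_1\le80\lambda p\tau.$$
A run counted by $R_2$ appears within $W$ steps of time $0$, or within $W$ steps of the end of the preceding run. Hence $\mathbb ER_2\le\eta(1+\mathbb ER_1+\mathbb ER_2)$, which gives
$$\mathbb ER_2\le2\eta(1+80\lambda p\tau)\le\tfrac1{20}+4p\tau .$$

The first pair with lag $0$ begins a run. That pair is either isolated or begins a run counted by $R_2$. It therefore appears by time $\tau$ with probability at most $\frac1{20}+44p\tau$. This is below $1/2$ for $\tau=\lfloor1/(100p)\rfloor$.

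Finally, suppose that $X_t=Y_t$. If the walkers are in a coin, these coins are twins with lag $0$. If they are waiting, such twins appear within $2D$ steps. Thus, with probability at least $1/2$,
$$T_c>\tau-2D\ge 2^kD^2/400 .$$
Since $2^kD>n/6$ and $D>T/6400$, the theorem follows. ∎

### 2.4 LONGER LOOKAHEAD

The next theorem gives coalescence in $o(nT)$ steps whenever $T/\lambda=o(\log n/\log\log n)$. The logarithmic factor in the hypothesis of Theorem 7 therefore cannot be dropped, even for $\lambda=1$.

**Theorem 8.** *Let $P$ be ergodic, with $n$ states and $T_{\rm mix}\le T$. Let $1\le\lambda\le T$ and $m=\lceil T/\lambda\rceil$. From every pair of states, there is a coupling with lookahead $\lambda$ and*
$$\mathbb E[T_c]=O\bigl(m^3n^{1-1/(m+1)}T\bigr).$$
*For $\lambda=T$, there is one with $\mathbb E[T_c]\le4T/3$.*

*Proof.* For $\lambda=T$, couple the endpoints of each block maximally. Each block succeeds with probability at least $3/4$.

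In general, let $Q=P^\lambda$ and $\theta=n^{-1/(m+1)}$, so that $\theta^m=1/(\theta n)$. Call a step $x\to z$ of $Q$ *light* if $Q(x,z)\le\theta$. Let $\alpha$ be the probability that a stationary step is light. We describe an attempt that can be made from any pair of states.

Suppose that $\alpha\le1/(4m)$. From some state, the first $m$ steps of $Q$ contain no light step with probability at least $3/4$. Such paths end in a set $U$ of at most $\theta^{-m}$ states. Run the walkers independently for $m$ blocks, and let $\nu,\nu'$ be their resulting laws. Using $\bar d(m\lambda)\le1/4$ twice gives
$$\sum_{z\in U}\min(\nu(z),\nu'(z))\ge1/4.$$
By Cauchy–Schwarz, the walkers meet with probability at least $\theta^m/16=1/(16\theta n)$.

Suppose instead that $\alpha>1/(4m)$. Run the walkers independently for $m(m+2)$ blocks. Their laws $\nu,\nu'$ are then within $4^{-m-2}\le\alpha/4$ of $\mu$. Consequently,
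$$g(z)=\sum_x\min(\nu(x),\nu'(x))\,Q(x,z)\,\mathbf 1\{Q(x,z)\le\theta\}$$
has total mass at least $\alpha/2$. Couple the endpoints of one further block maximally. Since $\min(a,a')\ge aa'/\theta$ for $a,a'\le\theta$, the walkers meet with probability at least
$$\theta^{-1}\sum_zg(z)^2\ge\frac{\alpha^2}{4\theta n}\ge\frac1{64m^2\theta n}.$$

In both cases an attempt takes $O(mT)$ steps. Repeating it until success proves the bound. ∎

## 3 REVERSIBLE CHAINS

The chain of Section 2 relies on a deterministic clock. Many sampling chains are lazy and reversible, and have no such clock. A nearly linear lower bound holds for them as well, even with a constant spectral gap.

**Theorem 9.** *For every $\epsilon\in(0,1)$, there are constants $d$ and $\gamma>0$ with the following property. For infinitely many $n$, there is a lazy reversible nearest-neighbor chain on a $d$-regular graph with $n$ vertices, whose spectral gap is at least $\gamma$ and whose mixing time is $O_\epsilon(\log n)$. From some pair of states, every Markovian coupling of this chain satisfies*
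$$\Pr[T_c>t]\ge\tfrac34\bigl(1-n^{-1+\epsilon}\bigr)^t\qquad\text{for all }t\ge0 .$$
*In particular, $\mathbb E[T_c]\ge\frac34n^{1-\epsilon}$.*

We color the vertices of an expander and give different colors widely separated holding times. A coupling can then profitably tie two moves together only when the walkers occupy the same color. A random coloring makes this rare along every pair of short non-backtracking paths. The proof is in Appendix A.

## 4 CFTP, POLICY GRADIENT AND PATH COUPLING

CFTP composes i.i.d. random maps $f$ of the state space, with $f(x)\sim P(x,\cdot)$, until the composition is constant. If the values $f(x)$ are independent, it uses $O(nT_{\rm mix})$ maps in expectation (Propp and Wilson, 1998; Zahavy et al., 2020, Theorem 6). No other joint law improves this in the worst case.

**Corollary 10.** *On the chain of Theorem 7, CFTP uses $\Omega(nT)$ maps in expectation, for every joint law of the values $f(x)$.*

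*Proof.* The forward and backward compositions of $t$ i.i.d. maps have the same law. Applying the forward compositions to $x_\star$ and $y_\star$ gives a Markovian coupling, which also has lookahead $\lambda$. ∎

Zahavy et al. estimate $Q^\pi(s,a)-Q^\pi(s,a')$ by taking both actions and following $\pi$ until the two trajectories coalesce. They use this estimator for both policy gradient and apprenticeship learning.

**Corollary 11.** *For $n,T$ as in Theorem 7, there is an ergodic two-action MDP with at most $n$ states, a policy with mixing time at most $T$, and a state at which this estimator takes $\Omega(nT)$ expected steps under every Markovian coupling.*

*Proof.* Let $s$ be the last waiting state before $x_\star$. Both actions follow the chain of Theorem 7, except that the second action at $s$ moves to $x_\star$ or $y_\star$ with equal probability. Every policy retains all transitions of the chain, so the MDP is ergodic. Let $\pi$ always take the first action. With probability $1/2$, the two trajectories are at $(x_\star,y_\star)$ after one step, and Theorem 7 applies. ∎

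Path coupling (Bubley and Dyer, 1997) and coarse Ricci curvature (Ollivier, 2009) prove mixing by finding a metric in which a coupling contracts. For the graph metric, Salez (2022) showed that sparse expanders have negative curvature. On the expanders of Theorem 9, no choice of metric gives useful contraction.

**Corollary 12.** *Let $\rho$ be any metric on the states of a chain from Theorem 9. Suppose that every pair $x,y$ has a one-step coupling with $\mathbb E\rho(X_1,Y_1)\le(1-\beta)\rho(x,y)$. Then $\beta\le n^{-1+\epsilon}$.*

*Proof.* Iterating these couplings gives $\Pr[T_c>t]\le A(1-\beta)^t$, where $A$ is the ratio of the largest distance to the smallest nonzero one. Compare with Theorem 9 and let $t\to\infty$. ∎

## 5 DISCUSSION

For mixing times between $\mathrm{polylog}(n)$ and $\sqrt n$, the best Markovian coupling has worst-case coalescence time $\Theta(nT_{\rm mix})$. The factor $n$ in coalescence-based algorithms thus persists even when the chain is known and the randomness is shared optimally. Removing it requires planning nearly a full mixing time ahead.

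Some cases remain open. Our reversible bound loses a factor $n^\epsilon$. The ratio $T/\lambda$ at which independence becomes optimal is located only between $\log n/\log\log n$ and $\log^6n$. We also do not know the optimal exponent of $n$ when the mixing time is constant.

## A PROOF OF THEOREM 9

We use the following result of Lubotzky et al. (1988). If $d-1$ is a prime congruent to $1$ modulo $4$, there are infinitely many $d$-regular graphs such that, with $n$ the number of vertices:

- all adjacency eigenvalues but the largest have absolute value at most $2\sqrt{d-1}$;
- the girth is at least $\frac23\log_{d-1}n$.

Let $\delta=\epsilon/4$, and fix such a $d\ge64$ with $20/\log d\le\delta$. Take one of these graphs with $n$ sufficiently large, and set
$$\ell=\lceil\log_dn\rceil,\qquad m=10\ell,\qquad L=\lceil d^{1134/\delta}\rceil .$$
The girth is at least $\ell/2$. Since $2/\sqrt d\le d^{-1/3}$, the simple random walk $P_0$ satisfies
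$$P_0^j(x,y)\le1/n+(2/\sqrt d)^j\le2/n\qquad\text{for }j\ge3\ell.\tag{3}$$

Given a coloring of the vertices, an *alignment* of two paths $u,v$ is a list of index pairs $(\alpha_1,\beta_1),\dots,(\alpha_s,\beta_s)$, strictly increasing in both coordinates, such that $u_{\alpha_i}$ and $v_{\beta_i}$ are distinct vertices of the same color.

**Lemma 13.** *There is a coloring $\chi$ with colors $1,\dots,L$ in which every alignment of two non-backtracking paths of length at most $m$ has size at most $\delta\ell$.*

*Proof.* Color the vertices independently and uniformly. Fix two such paths and an increasing list of $s>\delta\ell$ index pairs with $u_{\alpha_i}\ne v_{\beta_i}$. By the girth bound, a vertex occurs at most $21$ times on $u$.

The graph with edges $\{u_{\alpha_i},v_{\beta_i}\}$ thus has no loops and at least $s/21$ non-isolated vertices. It contains a forest with at least $s/42$ edges. The list is therefore an alignment with probability at most $L^{-s/42}\le d^{-27\ell}$. There are at most $(nd^{m+1})^24^{m+1}\le d^{26\ell}$ choices of paths and lists, so a union bound proves the claim. ∎

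**The chain.** From $x$, move to a uniform neighbor with probability $r(x)=d^{-\chi(x)}$, and otherwise stay. This chain is lazy and reversible, with $\mu(x)=1/(Zr(x))$ for a normalizing constant $Z$. In particular, $\min_x\mu(x)\ge d^{-L}/n$.

Its Dirichlet form is $n/Z$ times that of $P_0$. Variances under $\mu$ are at most $nd^L/Z$ times those under the uniform law. The gap of $P_0$ is at least $3/4$, so the gap of our chain is at least $\gamma=\frac34d^{-L}$. For a lazy reversible chain, $T_{\rm mix}\le\lceil\gamma^{-1}\ln(8/\min_x\mu(x))\rceil$ (Levin and Peres, 2017, Chapter 12). Hence $T_{\rm mix}=O_\epsilon(\log n)$.

Fix a Markovian coupling. A *move* is a time step in which at least one walker changes position. Let $J$ be the number of moves until the walkers first meet, so that $T_c\ge J$. Set
$$\Gamma=4^md^{\delta\ell},\qquad \xi=\frac{2^{m+1}+2(m+1)^2\Gamma}{n}.$$
By the choice of $d$ and $\delta$, we have $\Gamma=O_\epsilon(n^{\epsilon/2})$. Thus $2\xi\le n^{-1+\epsilon}$ for large $n$.

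**Lemma 14.** *For every Markovian coupling and every pair of initial states, $\Pr[J=m]\le\xi$. Moreover, there is a pair from which every Markovian coupling has $\Pr[J\le m]\le1/4$.*

*Proof.* At positions $(x,y)$, a move occurs with probability at least $\max(r(x),r(y))$. A specified jump of $X$ has probability $r(x)/d$, and specified jumps of both walkers have probability at most $\min(r(x),r(y))/d$. Consequently, given the past, the next move includes:

- a specified jump of one walker with probability at most $1/d$;
- specified jumps of both walkers with probability at most $1/d^2$, provided $\chi(x)\ne\chi(y)$.

Lift each walk to the $d$-regular tree. After $i\le m$ moves, their displacements are non-backtracking paths $u=(u_0,\dots,u_a)$ and $v=(v_0,\dots,v_{a'})$. We claim that, for fixed $u$ and $v$,
$$\Pr[J=i\text{ and the displacements are }u,v]\le\Gamma\,d^{-a-a'}.\tag{4}$$

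Say that $X$ *advances* when its lift first reaches one of $u_1,\dots,u_a$. On a tree these visits occur in order, each from the preceding vertex. Define advances of $Y$ in the same way. Label each move by the set of walkers that advance in it. There are at most $4^m$ labelings, and each specifies the jumps of the advancing walkers.

The walkers are apart before move $i$. So the simultaneous advances from equal colors form an alignment, and by Lemma 13 there are at most $\delta\ell$ of them. Each contributes a factor at most $1/d$. Every other simultaneous advance contributes at most $1/d^2$, and every single advance at most $1/d$. Each labeling therefore has probability at most $d^{-a-a'+\delta\ell}$, which proves (4).

If the walkers start at $x,y$ and meet, then $u$ followed by the reversal of $v$ is a walk from $x$ to $y$. For fixed $a,a'$, the sum of (4) over all such paths is at most $\Gamma P_0^{a+a'}(x,y)$. For $i=m$, inequality (3) bounds the total contribution of $a+a'\ge3\ell$ by $2(m+1)^2\Gamma/n$.

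Suppose instead that $a+a'<3\ell$ after $m$ moves. One walker has made at least $5\ell$ jumps, so at least $\ell$ of its first $m$ jumps went toward its starting point in the tree. Its jumps form a simple random walk, so this has probability at most $2^md^{-\ell}\le2^m/n$. Adding this bound for both walkers gives $\Pr[J=m]\le\xi$.

For the second claim, summing (4) over $i$ gives
$$\Pr[J\le m]\le(m+1)\Gamma\sum_{a,a'\le m}P_0^{a+a'}(x,y).$$
The right side does not depend on the coupling. Its average over $(x,y)$ is $(m+1)^3\Gamma/n$, which is at most $1/4$ for large $n$. ∎

To finish the proof of Theorem 9, start from the pair in Lemma 14, and let $G(i)=\Pr[J>i]$. Then $G(m)\ge3/4$. Conditioned on the history up to any move, the coupling is still Markovian. Lemma 14 therefore gives
$$G(i-1)-G(i)\le\xi\,G(i-m)\qquad\text{for }i>m.\tag{5}$$

We show by induction that $G(i)\ge(1-2\xi)G(i-1)$ for all $i>m$. The earlier cases and $G(m)\ge3/4$ imply
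$$G(i-1)\ge\tfrac34(1-2\xi)^m\,G(i-m)\ge\tfrac12G(i-m),$$
because $m\xi\to0$ as $n\to\infty$. Substituting this into (5) completes the induction. Hence, for every $t\ge0$,
$$\Pr[T_c>t]\ge G(t)\ge\tfrac34(1-2\xi)^t\ge\tfrac34\bigl(1-n^{-1+\epsilon}\bigr)^t.\qquad∎$$
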